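# On the Limits of Certificate-and-Search Maximum-Likelihood Decoding for Asymptotically Good Linear Codes

Claude

*Autonomous unpublished manuscript*

*Abstract*—Xu and Hassibi obtained exact maximum-likelihood (ML) decoders of expected polynomial complexity by running a decoder with an ML certificate and searching the codebook when it fails. We determine how far this method can be taken for asymptotically good linear codes with vanishing error probability on the binary symmetric channel. We allow the search to use the best trellis of the code. The certificate may use unlimited computation, provided it proves that its answer wins by Hamming distance at least two (for even-weight codes, that the answer is unique). The supremum of the rates with polynomial expected search cost is then exactly the cutoff rate. If the decoder may search cosets of $L$ nested subcodes in turn, the rate is at most $LE_0(1/L)$, where $E_0$ is Gallager's function. A relative distance above $2^{-L}$ forces the same bound for any number of searches. Both bounds also hold for adaptive trellis searches with fixed coordinate orders and unrestricted look-ahead, when work is counted until the transmitted codeword is reached. Within $\epsilon$ of capacity, such decoders therefore need $\Omega(1/\epsilon)$ stages and relative distance $2^{-\Omega(1/\epsilon)}$. We match both orders with low density parity check (LDPC) codes whose exact ML decoder, certificates included, runs in expected linear time.

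## I. Introduction

Exact ML decoding of linear codes is NP-hard in the worst case [1], but a channel seldom produces the worst case. Xu and Hassibi [2] exploited this for expander codes. Their decoder first runs a polynomial-time algorithm that either certifies an ML codeword or gives up, and in the second case it searches the codebook. If the code has length $n$ and rate $R$, and the first step gives up with probability $P_f$, the expected complexity is, up to polynomial factors,

$$1+P_f\,2^{nR}. \tag{1}$$

They showed that (1) is bounded when the flipping probability $p$ of the binary symmetric channel (BSC) is small enough in terms of $R$. Their rate region tends to capacity as $p\to0$. For fixed $p$, the only upper bound they give is the capacity $\mathrm{Cap}=1-h(p)$, where $h$ is the binary entropy function.

Several improvements suggest themselves. One can use better codes and certificates; indeed, polynomial-time decoders with an ML certificate reach capacity [3]. One can replace exhaustive search by the Viterbi algorithm. One can also try cheap searches before expensive ones. In this paper we bound what these improvements can achieve together. The bounds involve the rates

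$$R_\lambda=\lambda E_0(1/\lambda)=1-(\lambda+1)\log\left(p^{\frac{\lambda}{\lambda+1}}+(1-p)^{\frac{\lambda}{\lambda+1}}\right),\qquad \lambda\ge1, \tag{2}$$

where $E_0$ is Gallager's function [4]. Logarithms are binary and $0<p<1/2$ throughout. The rate $R_1$ is the cutoff rate. Every $R_\lambda$ is below capacity, and a Taylor expansion gives

$$\mathrm{Cap}-R_\lambda=\frac{\kappa+o(1)}{\lambda},\qquad \kappa=\frac{\ln2}{2}\,p(1-p)\log^2\frac{1-p}{p}. \tag{3}$$

Our main result is that, for asymptotically good linear codes of rate above $R_\lambda$, the expected search cost is exponential if there are at most $\lambda$ fallback searches, or if the relative distance exceeds $2^{-\lambda}$. For example, rate $1/2$ is below capacity up to $p\approx0.11$. With one fallback, the cost is exponential at $p=0.045$. With relative distance above $1/16$, it is exponential at $p=0.09$ however many fallbacks are used.

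We prove the result in two forms. The first allows the searched sets to depend arbitrarily on the received word, and counts work until the transmitted codeword has been covered. This is the quantity estimated in [2], where $P_f$ is bounded by the probability of failing to certify the transmitted word. The second form bounds the actual running time. It applies to decoders that search cosets of fixed subcodes and certify with a margin of two. Neither form charges for certificates or preprocessing. Neither is a lower bound for arbitrary algorithms; see [5] for recent subexponential-time list decoding of LDPC codes.

The closest earlier results are the cutoff-rate bounds for sequential decoding of Jacobs and Berlekamp [6] and Arıkan [7]. They assume that nodes at a given depth are ordered without looking at later channel outputs. A certificate decoder reads the whole received word first, so those bounds do not apply to it. Concatenation and multistage decoding are known to pass the cutoff rate [8], [9]. Luo [10] showed that one family of optimality tests saves little on long convolutional codes. Lafourcade and Vardy [11] proved that the full trellis of an asymptotically good code is exponentially large, which leaves open how much of it must be visited on average. Our proof combines the noise bursts of [6] with the cutting argument of [11], at many scales. Recursive cutting also appears in lower bounds for decoding circuits [12].

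Section II proves the first form of the bound. Section III derives the second and shows that the cutoff rate is the exact limit for one fallback. Section IV constructs codes and efficient decoders that match both bounds near capacity, up to constant factors in the number of stages and in the logarithm of the relative distance.

## II. Expected Search Complexity with Unlimited Preprocessing

Let $C$ be a binary linear $[n,k,d]$ code. A uniformly random $X\in C$ is sent over the BSC and $Y$ is received. For a set $S$ of coordinates, $C[S]$ denotes the subcode supported in $S$.

Fix an order of the coordinates. A *cut* divides them into a prefix $P$ and a suffix $F$. The *state* of $x\in C$ at the cut is its class in $C/(C[P]\oplus C[F])$. The *width* of a set $V\subseteq C$ is the largest number of states that its words take at one cut.

Width is a lower bound on the work of a trellis search. Consider any trellis, in this coordinate order, whose paths are codewords and include $V$. Two paths through the same vertex can be spliced there, so they have the same state. The trellis therefore has at least as many vertices as the width of $V$. The width is also at most $|V|$.

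A *schedule of depth $L$* consists of sets

$$V_0(y)\subseteq V_1(y)\subseteq\dots\subseteq V_L(y)=C$$

and budgets $w_0,\dots,w_L\ge1$. Each stage $j$ has its own coordinate order, in which $V_j(y)$ has width at most $w_j$ for every $y$. The budgets and orders are fixed in advance, while the sets are arbitrary functions of $y$. The *cost* is

$$T=w_0+\sum_{j=1}^{L}w_j\Pr\{X\notin V_{j-1}(Y)\}. \tag{4}$$

The decoders of [2] give schedules of depth one, in which $V_0(y)$ holds the certified word, if there is one, and $w_1=2^k$.

**Note**: Let an algorithm list the states of all cuts of a fixed order, in any sequence determined by $y$. Let $W$ be the number listed by the time all states of $X$ have appeared. Take $w_j=2^j$, and let $V_j(y)$ consist of the codewords whose states are all among the first $2^j$. This schedule has cost at most $4\,\mathbb EW$. Thus (4) also covers stack-type and bidirectional searches with arbitrary look-ahead.

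We study the code under a noisier channel. Fix an integer $\lambda\ge1$ and put

$$q=\frac{p^{\lambda/(\lambda+1)}}{p^{\lambda/(\lambda+1)}+(1-p)^{\lambda/(\lambda+1)}},\qquad \theta=D(q\|p)>0,$$

where $D$ is the binary Kullback-Leibler divergence. Substitution gives

$$1-h(q)+\lambda\theta=R_\lambda. \tag{5}$$

Let $Y'$ be the output of a BSC with flipping probability $q$ and input $X$, and define

$$f(S)=H(X\mid Y'_S,\,X_{S^c}).$$

By symmetry, $f(S)$ is the equivocation of a uniform word from any coset of $C[S]$ when the coordinates in $S$ are seen through this channel. The capacity bound and the minimum distance give

$$f(\{1,\dots,n\})\ge k-n(1-h(q)),\qquad f(S)=0\ \text{ if }|S|<d. \tag{6}$$

So equivocation that is present in the whole block must disappear as the block is cut into short pieces. The first lemma shows that it can only disappear into the states at the cuts.

*Lemma 1:* Let $r-1$ cuts of some order divide $S$ into $S_1,\dots,S_r$, and let $\sigma$ be the tuple of states of $X$ at these cuts. Then

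$$f(S)=\sum_{i=1}^r f(S_i)+H(\sigma\mid Y'_S,X_{S^c}).$$

*Proof:* A word of $C[S]$ has state zero at all the cuts exactly when its restriction to each $S_i$, padded with zeros, is a codeword. Given $X_{S^c}$ and $\sigma$, the word $X$ is therefore uniform on a coset of $C[S_1]\oplus\dots\oplus C[S_r]$. Its parts on the sets $S_i$ are then independent, and so is the noise on them. Hence $H(X\mid Y'_S,X_{S^c},\sigma)=\sum_i f(S_i)$. Since $\sigma$ is a function of $X$, the chain rule finishes the proof. ∎

Next we show that a cheap schedule leaves little uncertainty about the states. Fix a schedule of cost $T$ and put $\zeta=\log T+2n^{2/3}$. Let $j(S)$ be the least $j$ such that $j=L$ or $\log w_{j+1}>\theta|S|+\zeta$. By minimality, and because $w_0\le T$,

$$\log w_{j(S)}\le\theta|S|+\zeta. \tag{7}$$

*Lemma 2:* Let $j=j(S)$, and let $r-1$ cuts of the order of stage $j$ divide $S$ into $S_1,\dots,S_r$. Then

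$$f(S)\le\sum_{i=1}^r f(S_i)+(r-1)\log w_j+O(n^{2/3}),$$

where the constant depends only on $p$ and $\lambda$.

*Proof:* Let $\tilde Y$ equal $Y'$ on $S$. Outside $S$, let it equal $X$ plus independent noise with flipping probability $p$. Since $\tilde Y$ is computed from $(Y'_S,X_{S^c})$ and independent randomness,

$$H(\sigma\mid Y'_S,X_{S^c})\le H(\sigma\mid\tilde Y).$$

Let $\pi=\Pr\{X\notin V_j(\tilde Y)\}$. If $j=L$, then $\pi=0$. Otherwise (4) gives $\Pr\{X\notin V_j(Y)\}\le T/w_{j+1}$. Consider the log-likelihood ratio of the law of $(X,\tilde Y)$ to that of $(X,Y)$. Under the first law it is a sum of $|S|$ independent bounded terms of mean $\theta$. By Chebyshev's inequality, it exceeds $\theta|S|+n^{2/3}$ with probability $O(n^{-1/3})$. Changing measure on the complementary event,

$$\pi\le O(n^{-1/3})+2^{\theta|S|+n^{2/3}}\frac{T}{w_{j+1}}\le O(n^{-1/3})+2^{-n^{2/3}}.$$

Given $\tilde Y$ and the event $X\in V_j(\tilde Y)$, the tuple $\sigma$ has at most $w_j^{r-1}$ values. It always has at most $2^n$. Thus $H(\sigma\mid\tilde Y)\le1+(r-1)\log w_j+\pi n$, and Lemma 1 applies. ∎

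Applying Lemma 2 recursively gives the lower bound.

*Theorem 1:* Fix $p$, an integer $\lambda\ge1$, a rate $R>R_\lambda$ and $\delta>0$. There is $\gamma>0$ such that the following holds for all large $n$. Let $C$ be a linear code with $k\ge Rn$ and $d\ge\delta n$, and take any schedule for $C$, of depth $L$. If

$$\delta>2^{-\lambda}\qquad\text{or}\qquad L\le\lambda,$$

then its cost is at least $2^{\gamma n}$.

*Proof:* Implied constants depend only on $p$, $\lambda$ and $\delta$. We show in both cases that

$$f(\{1,\dots,n\})\le\lambda\theta n+O(\zeta). \tag{8}$$

With (5) and (6), this gives $(R-R_\lambda)n=O(\log T+n^{2/3})$, which proves the theorem.

Suppose $\delta>2^{-\lambda}$. Start from the set of all coordinates and perform $\lambda$ rounds. In each round, halve every current set $S$ in the order of stage $j(S)$. By Lemma 2 and (7), halving $S$ lowers the sum of the values of $f$ by at most $\theta|S|+O(\zeta)$. One round therefore lowers it by at most $\theta n+O(\zeta)$. The final sets have size at most $\lceil n/2^\lambda\rceil<d$, so the final sum is zero. This proves (8).

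Suppose $L\le\lambda$. We prove by induction on $j=j(S)$ that

$$f(S)\le j\theta|S|+O(\zeta). \tag{9}$$

Let $m$ be the least integer with $m\ge d-1$ and $\theta(m+1)+\zeta\ge\log w_j$. In the order of stage $j$, cut $S$ into pieces of size $m$, the last possibly shorter. The number of cuts is at most $|S|/m\le n/(d-1)=O(1)$.

If $j=0$, then $\log w_0\le\zeta$ and $m=d-1$. All pieces have $f=0$, and Lemma 2 gives $f(S)=O(\zeta)$.

If $j\ge1$, Lemma 2 gives

$$f(S)\le\sum_if(S_i)+\frac{|S|}{m}\big(\theta(m+1)+\zeta\big)+O(n^{2/3})\le\sum_if(S_i)+\theta|S|+O(\zeta).$$

When $m=d-1$, the sum vanishes. Otherwise the minimality of $m$ gives $\theta m+\zeta<\log w_j$, so every piece has $j(S_i)\le j-1$. By induction the sum is then at most $(j-1)\theta|S|+O(\zeta)$. This proves (9). The induction has at most $\lambda$ steps, so (8) follows. ∎

*Corollary 1:* Let a family of linear codes of rate at least $\mathrm{Cap}-\epsilon$ and relative distance at least $\delta>0$ have schedules of cost $2^{o(n)}$. Then $\log(1/\delta)\ge(\kappa-o(1))/\epsilon$ as $\epsilon\to0$. If the depths are at most a constant $L$, then also $L\ge(\kappa-o(1))/\epsilon$.

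*Proof:* Apply Theorem 1 with $\lambda=\lfloor\log(1/\delta)\rfloor+1$ and with $\lambda=\max(L,1)$, and use (3). ∎

Theorem 1 also holds on a binary-input AWGN channel with density $\phi(y|x)$, with $R_\lambda=\lambda E_0(1/\lambda)$ computed for that channel. Put $\rho=1/\lambda$ and $g(y)=\frac12\sum_x\phi(y|x)^{1/(1+\rho)}$, so that $\int g^{1+\rho}=2^{-E_0(\rho)}$. In place of the noisier BSC, use the symmetric channel

$$\phi'(y|x)=2^{E_0(\rho)}\phi(y|x)^{1/(1+\rho)}g(y)^\rho.$$

Its capacity is $I'=\mathbb E_{\phi'}\log(\phi^{1/(1+\rho)}/g)$, and its divergence from $\phi$ is $\theta=E_0(\rho)-\rho I'$. Hence $I'+\lambda\theta=R_\lambda$, as in (5). The function $\log(\phi'/\phi)$ grows at most linearly in $y$ and has finite variance under $\phi'$. The proofs use nothing else about the channel.

## III. Expected Running Time of Decoders with ML Certificates

A decoder may certify an ML codeword other than the transmitted one and stop, while (4) continues to charge it. We now show that, when certificates have a small margin, this saves only a linear factor. The channel is again the BSC.

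For a subcode $B\subseteq C$, let $w(B)$ be its least width over all coordinate orders. Its cosets have the same width. Enumerating a coset, or running the Viterbi algorithm on any trellis for it, thus takes at least $w(B)$ steps. With $d_H$ denoting Hamming distance, let

$$\mathcal N(y)=\{x\in C:\ d_H(y,x)\le d_H(y,C)+1\}.$$

A *cascade of depth $L$* is a decoder built on fixed subcodes $\{0\}=B_0\subseteq B_1\subseteq\dots\subseteq B_L=C$. It runs stages $j=0,1,\dots,L$ as follows.

1) Select a coset of $B_j$ in $C$ by any rule, and find a word of this coset nearest to $y$.
2) Apply any test that accepts only if the coset contains $\mathcal N(y)$. If it accepts, output the word and stop. Stage $L$ always stops.

The output is always an ML codeword. The *search cost* is

$$T^*=\sum_{j=0}^Lw(B_j)\Pr\{\text{stage }j\text{ is run}\}.$$

It is a lower bound on the expected running time when the cosets are searched by enumeration or by the Viterbi algorithm.

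A cascade of depth one has the architecture of [2]. The minimum-distance test used there qualifies once its radius is lowered from $d/2$ to $d/2-1$. If all codewords have even weight, as happens for a left-regular Tanner graph of odd degree, then $\mathcal N(y)$ is just the set of ML codewords. In that case every test that proves uniqueness of the ML codeword qualifies.

*Lemma 3:* Suppose that ML decoding of $C$ has error probability at most $1/4$. A cascade of depth $L$ and search cost $T^*$ yields a schedule of depth $L$ and cost at most $4nT^*$.

*Proof:* Let $\hat x(y)$ be a nearest codeword. Take $V_j(y)=\hat x(y)+B_j$ and $w_j=w(B_j)$. It suffices to prove, for $j<L$, that

$$\Pr\{X\notin V_j(Y)\}\le4n\Pr\{\text{stage }j+1\text{ is run}\}. \tag{10}$$

Call $y$ *clear* if $\mathcal N(y)$ lies in one coset of $B_j$. Adding a codeword to $y$ preserves this property. If $y$ is not clear, none of the stages $0,\dots,j$ can stop. Let $\mu$ be the noise distribution, let $U$ be the set of words that are not clear, and let $A=\{z:\mathcal N(z)\subseteq B_j\}$. The left side of (10) is at most $1-\mu(A)$, and the probability on the right is at least $\mu(U)$.

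Let $z,z'$ differ in one bit, and let $x,x'$ be codewords nearest to them, respectively. Then

$$[d_H(z',x)-d_H(z',x')]+[d_H(z,x')-d_H(z,x)]\le2.$$

One bracket is at most $1$, so $\mathcal N(z)$ and $\mathcal N(z')$ intersect. Hence $z\in A$ and $z'\notin A$ imply $z'\in U$.

We now apply isoperimetry to the decoding region $A$, in the spirit of [13]. The Efron-Stein inequality for its indicator function gives

$$\mu(A)(1-\mu(A))\le\sum p(1-p)\big(\mu(z)+\mu(z')\big)\le\sum\mu(z')\le n\mu(U),$$

where both sums run over adjacent pairs $z\in A$, $z'\notin A$. Noise outside $A\cup U$ causes an ML error. So if $\mu(U)\le1/4$, then $\mu(A)\ge1/2$ and $1-\mu(A)\le2n\mu(U)$. If $\mu(U)>1/4$, then (10) is trivial. ∎

*Theorem 2:* Fix an integer $\lambda\ge1$, a rate $R>R_\lambda$ and $\delta>0$. Consider linear codes of rate at least $R$, relative distance at least $\delta$ and ML error probability at most $1/4$. Every cascade of depth at most $\lambda$ has search cost $2^{\Omega(n)}$. If $\delta>2^{-\lambda}$, so does every cascade of any depth.

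*Proof:* Combine Lemma 3 and Theorem 1. ∎

For depth one, the rate in Theorem 2 is exact. We use Wolf's bound [14]: if a subcode is defined by parity checks of which at most $s$ straddle any one cut, its width is at most $2^s$. This holds because two of its words with the same partial syndrome have the same state.

*Theorem 3:* For every $0<R<R_1$ there is an asymptotically good family of linear codes of rate at least $R$, with exponentially small ML error probability, that has cascades of depth one and polynomial search cost.

*Proof:* Put $\beta=2\sqrt{p(1-p)}$, so that $R_1=1-\log(1+\beta)$, and choose $R<R'<R_1$. Given $N$, let $b=\lceil(1+\log N)/(R_1-R')\rceil$ and $n=bN$. For a code of length $b$ with $b-\lceil R'b\rceil$ uniformly random checks, the mean of $\sum_{x\ne0}\beta^{|x|}$, summed over codewords, is at most $2^{1-(R_1-R')b}\le1/N$. Fix a code meeting this bound.

Take the direct sum of $N$ copies and impose $s=\lfloor(R'-R)n\rfloor$ further random checks. The resulting code $C$ has rate at least $R$ and satisfies $w(C)\le2^{s+b}$. Moreover,

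$$\mathbb E\sum_{x\in C\setminus\{0\}}\beta^{|x|}\le2^{-s}(1+1/N)^N\le3\cdot2^{-s}.$$

Fix $0<\delta<1/2$ with $h(\delta)<R'-R$. The probability that $C$ has a nonzero word of weight at most $\delta n$ is at most $2^{h(\delta)n-s}=o(1)$. So some $C$ has $d>\delta n$ and $\sum_{x\neq0}\beta^{|x|}\le6\cdot2^{-s}$.

For the noise $Z$, a Chernoff bound gives $\Pr\{|Z+x|\le|Z|+1\}\le\sqrt{(1-p)/p}\;\beta^{|x|}$. Thus $\mathcal N(Y)=\{X\}$ except with probability $O(2^{-s})$. Let stage $0$ select a nearest codeword and stop exactly when $|\mathcal N(y)|=1$. Then $T^*=O(2^b)=n^{O(1)}$. ∎

**Note**: We do not claim that this first stage is efficient. Whether a polynomial-time certificate with a single fallback reaches the cutoff rate is left open.

## IV. One Search versus Many: Attaining the Bounds near Capacity

We now match Corollary 1 with a decoder for which all computation is counted. The codes are generalized concatenated codes [15], and the stopping rule is a multilevel form of the Taipale-Pursley test [16]. We let the outer decoding radii double from level to level, and we make the levels thin. A failure at one level is then rare enough to pay for a full search of that level and all those below it.

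The outer codes are Zémor's codes [17], with symbols grouped by vertices as in Roth and Skachek [18].

*Lemma 4:* Let $\tau_1\le1/16$ be a power of two. There is an integer $\ell=\tau_1^{-O(1)}$ with the following property. For every square $N$ and every power of two $\tau\in[\tau_1,1/16]$, there is an explicit binary linear code in $(\mathbb F_2^\ell)^N$ that corrects $\tau N$ symbol errors in time $O(N)$. It is defined by $8\tau\ell N$ parity checks, with row and column weights bounded independently of $N$.

*Proof:* The Margulis-Gabber-Galil graph on $N$ vertices is $8$-regular, and its nontrivial eigenvalues are at most $5\sqrt2$ in absolute value [19, Sec. 8]. Take its smallest power for which the normalized eigenvalue bound is at most $\tau_1/2$, and pass to the bipartite double cover. The degree $\Delta$ is a power of two with $1/\tau_1\le\Delta\le\tau_1^{-O(1)}$.

Label the edges by elements of $\mathbb F_\Delta$. At each of the $2N$ vertices, impose a Reed-Solomon code of length $\Delta$ and redundancy $4\tau\Delta$. A symbol consists of the $\ell=\Delta\log\Delta$ bits at one left vertex. This gives the stated checks.

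Decode each right vertex to a nearest local codeword, then each left vertex, and continue alternately. Suppose all wrong edges meet a set $S$ on one side, with $|S|\le\tau N$. After the other side is decoded, all wrong edges meet the set $S'$ of vertices with more than $2\tau\Delta$ edges to $S$. The expander mixing lemma gives

$$2\tau\Delta|S'|\le\Delta|S||S'|/N+(\tau/2)\Delta\sqrt{|S||S'|},$$

so $|S'|\le|S|/4$. After the first two rounds, a vertex needs attention only if one of its edges has just changed. The total work is therefore $O(N)$. ∎

We stop this decoder if it exceeds its time bound, and we return zero whenever it has not produced a codeword.

By (3), there is $K=K(p)\ge1$ with $\mathrm{Cap}-R_\lambda\le K/\lambda$ for all real $\lambda\ge1$. Given $0<\epsilon<\mathrm{Cap}$, set

$$a=\frac1{4K},\qquad c=\frac a{200},\qquad L=\Big\lceil\frac2{c\epsilon}\Big\rceil,$$

$$g_i=\frac1{1/\mathrm{Cap}+ci},\qquad \tau_i=2^{i-L-4},\qquad e_i=a\tau_ig_i^2.$$

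Here $g_i$ will be the gap to capacity of the $i$th inner code. We have $g_0=\mathrm{Cap}$, $g_L\le\epsilon/2$, $g_{i-1}-g_i=cg_{i-1}g_i$ and $g_{i-1}\le(1+c)g_i$. In particular, $e_{i-1}\le\frac23e_i$.

Take $\ell$ from Lemma 4, and let the inner length $b$ be the least integer with

$$b\ge\frac{2\ell}{cg_L^2},\qquad b\ge\frac{2\log(4L/p)}{e_1}. \tag{11}$$

Then $b=2^{O(1/\epsilon)}$. Put $k_i=\ell\lfloor(\mathrm{Cap}-g_i)b/\ell\rfloor$ and $\ell_i=k_i-k_{i-1}$. By (11), $0<\ell_i\le2cg_i^2b$.

Given binary $\ell_i\times b$ matrices $G_1,\dots,G_L$ and $z\in\mathbb F_2^b$, define

$$M^i(z)=\min_{(u^1,\dots,u^i)\ne0}\Big|z+\sum_{m\le i}u^mG_m\Big|-|z|.$$

*Lemma 5:* There are matrices $G_i$ and numbers $1<\xi_i<1/p$ such that, for BSC noise $z$ and every $1\le i\le L$,

$$\mathbb E\,\xi_i^{-M^i(z)}\le2L\,2^{-ag_i^2b}<1.$$

The rows of $G_1,\dots,G_L$ are linearly independent.

*Proof:* We use Gallager's argument [4] with uniformly random matrices. For a given $i$, put $\lambda=2K/g_i$, $\rho=1/\lambda\le1$, $\eta=((1-p)/p)^{1/(1+\rho)}$ and $\xi_i=\eta^\rho$. Bound $\eta^{-M^i(z)}$ by the sum over all nonzero $(u^1,\dots,u^i)$, and apply Jensen's inequality. The mean of $\xi_i^{-M^i(z)}$ over the matrices and $z$ is then at most

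$$\mathbb E_z\Big(2^{k_i-b}\,\eta^{|z|}(1+1/\eta)^b\Big)^\rho=2^{-(bR_\lambda-k_i)/\lambda}\le2^{-b(g_i-K/\lambda)/\lambda}=2^{-ag_i^2b}.$$

By Markov's inequality, some choice of matrices satisfies all $L$ claimed bounds. These bounds are below $1$ by (11). A dependence among the rows would give $M^L(z)\le0$ for all $z$, contradicting the bound for $i=L$. ∎

Let $N$ be a square divisible by $1/\tau_1$, and let $n=bN$. Let $O_i\subseteq(\mathbb F_2^{\ell_i})^N$ consist of $\ell_i/\ell$ interleaved copies of the code of Lemma 4 with $\tau=\tau_i$. The code $C$ consists of the words with blocks

$$x_t=\sum_{i=1}^Lu^i_tG_i\quad(1\le t\le N),\qquad u^i\in O_i.$$

We call $u^i$ *level $i$* of the word. Let $I_i$ be the row space of $G_1,\dots,G_i$, with $I_0=\{0\}$. Let $B_j$ be the subcode of $C$ whose levels above $j$ are zero. The number of checks of $O_1,\dots,O_j$ is

$$\sum_{i\le j}8\tau_i\ell_iN\le\frac{16c}{a}\,n\sum_{i\le j}e_i\le\frac{48c}{a}\,e_jn\le\frac{e_jn}4. \tag{12}$$

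**Multistage ML Algorithm**

1) For $i=L,\dots,1$, let $A^i_t=\sum_{m>i}\hat u^m_tG_m+I_i$. In each block $t$, find a word of $A^i_t$ nearest to $y_t$ and read off its level-$i$ symbol. Decode these $N$ symbols to $\hat u^i\in O_i$. At the end, define $A^0_t$ by the same formula.
2) For each $i$, compute
$$\Lambda_i=\min_{|S|=\tau_iN}\Big[\sum_{t\in S}d_H(y_t,A^i_t\setminus A^{i-1}_t)+\sum_{t\notin S}d_H(y_t,A^i_t)\Big].$$
3) For $j=0,\dots,L$, find a codeword $x$ nearest to $y$ among those with $u^i=\hat u^i$ for all $i>j$. If $d_H(y,x)+2\le\Lambda_i$ for all $i>j$, output $x$ and stop.

Write $z_t$ for the noise in block $t$. Call level $i$ *good* if $\sum_{t\in S}M^i(z_t)\ge2$ for every set $S$ of at least $\tau_iN$ blocks.

*Lemma 6:* The algorithm is a cascade. If all levels above $j$ are good, then $\hat u^i$ is the transmitted level for every $i>j$, and the algorithm stops by stage $j$.

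*Proof:* Stage $j$ searches a coset of $B_j$. Take a codeword outside this coset, and let $i>j$ be the highest level at which it differs from $\hat u$. All its blocks lie in the sets $A^i_t$. By the distance of $O_i$, more than $\tau_iN$ of them lie outside $A^{i-1}_t$. Its distance from $y$ is therefore at least $\Lambda_i$. So the test accepts only if the coset contains $\mathcal N(y)$.

Now suppose that level $i$ is good and all higher levels were decoded correctly. Fewer than $\tau_iN$ blocks have $M^i(z_t)\le0$. In every other block, the transmitted block is the unique nearest word of $A^i_t$. Hence $\hat u^i$ is correct, and the transmitted block lies in $A^{i-1}_t$. It follows that

$$d_H(y_t,A^i_t)=|z_t|+\min\{0,M^i(z_t)\},\qquad d_H(y_t,A^i_t\setminus A^{i-1}_t)\ge|z_t|+M^i(z_t).$$

Each bracket in step 2 is thus at least $|z|$ plus the sum of $M^i(z_t)$ over a superset of $S$. This gives $\Lambda_i\ge|z|+2$. By downward induction, both conclusions hold for all $i>j$. The coset of stage $j$ then contains the transmitted word, so $d_H(y,x)\le|z|$ and the test accepts. ∎

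*Theorem 4:* For every $0<p<1/2$ and $0<\epsilon<\mathrm{Cap}$, there is an infinite family of LDPC codes of rate at least $\mathrm{Cap}-\epsilon$ and relative distance at least $2^{-O(1/\epsilon)}$, with cascades of depth $O(1/\epsilon)$. These implied constants depend only on $p$. For fixed $p$ and $\epsilon$, the error probability is $2^{-\Omega(n)}$, the search cost is $1+o(1)$, and the whole decoder runs in expected time $O(n)$.

*Proof:* The code is defined by the checks of $I_L$ in each block and by the outer checks. Each outer bit is a linear function of one block, so all row and column weights are bounded independently of $n$. By (11) and (12), the rate is at least

$$\mathrm{Cap}-g_L-\ell/b-e_L/4\ge\mathrm{Cap}-\epsilon.$$

A nonzero codeword has more than $\tau_1N$ nonzero blocks, so the relative distance is at least $\tau_1/b=2^{-O(1/\epsilon)}$.

Apply Markov's inequality to $\prod_{t\in S}\xi_i^{-M^i(z_t)}$ and sum over $S$. By Lemma 5 and (11),

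$$\Pr\{\text{level }i\text{ is not good}\}\le2^N\xi_i\big(2L\,2^{-ag_i^2b}\big)^{\tau_iN}\le(4L/p)^N2^{-e_in}\le2^{-e_in/2}.$$

By Lemma 6, stage $j\ge1$ is run with probability at most $L2^{-e_jn/2}$, and the error probability is at most $L2^{-e_1n/2}$.

Steps 1 and 2 and stage $0$ take time $O(n)$. In particular, the minimum in step 2 only requires selecting the $\tau_iN$ smallest of $N$ integers in $[0,b]$. For stage $j\ge1$, run the Viterbi algorithm block by block, using the partial syndrome of $O_1,\dots,O_j$ as the state. By (12), this takes time $n^{O(1)}2^{e_jn/4}$, and $w(B_j)\le2^{b+e_jn/4}$. The contribution of these stages to the expected time, and to the search cost, is therefore at most

$$n^{O(1)}\sum_{j=1}^L2^{-e_jn/4}=o(1).$$

This completes the proof. ∎

By Lemma 3, these codes also have schedules of the same depth and of linear cost. For both schedules and cascades of polynomial cost, on asymptotically good linear codes with vanishing error probability, the least depth at gap $\epsilon$ from capacity is therefore $\Theta(1/\epsilon)$, and the largest relative distance is $2^{-\Theta(1/\epsilon)}$. We have not determined the constants in either expression.
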